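# Sharp Posterior Error Bounds for Invertible Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible neural network whose losses vanish samples the posterior of an inverse problem exactly. Hagemann and Neumayer, who proved this in general, asked for an error estimate in terms of the losses used in training. We prove such an estimate with optimal exponents. It assumes no continuity of the posterior, is uniform in the noise law including the noise-free case, and allows critical points of the forward map. For smooth problems with compactly supported prior, the posterior error is of order $L_y^{1/4}+L_z^{1/2}$, where $L_y$ is the mean squared forward loss and $L_z$ is the Wasserstein latent loss. For the inverse multiquadric discrepancy, the sharp order is $L_y^{1/4}+1/\log(1/L_z)$. We also show that the Lipschitz constant of the inverse network grows at least like the inverse square root of the loss whenever a Gaussian mixture latent has fewer components than the posterior has separated modes.

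## 1 Introduction

In an underdetermined inverse problem, one wants the whole distribution of the parameter $X\in\mathbb R^d$ given the measurement $Y\in\mathbb R^n$. Invertible neural networks (INNs) [3] approach this task with a homeomorphism $T=(T_y,T_z)\colon\mathbb R^d\to\mathbb R^n\times\mathbb R^k$, $d=n+k$, and a latent vector $Z\in\mathbb R^k$. For a metric $D$ on probability measures, training minimizes a combination of
$$
L_y=\mathbb E|T_y(X)-Y|^2,\qquad L_z=D(P_{T(X)},P_{(Y,Z)}),\qquad L_x=D(P_{T^{-1}(Y,Z)},P_X).
$$
Afterwards, $T^{-1}(y,Z)$ is used as a posterior sample.

Hagemann and Neumayer [7, Theorem 1] proved that this sample has the correct law if the losses are zero. For bounded random vectors, they also estimated the error after conditioning on an event $\{Y\in A\}$ of positive probability [7, Theorem 2]. That estimate involves the total variation distance between $P_{(Y,T_z(X))}$ and $P_{(Y,Z)}$, which the losses do not control, and they left open an estimate based on the losses themselves. Shekhar et al. [9] replaced boundedness by moment conditions and treated empirical risk minimizers. They also work with $P_{(Y,T_z(X))}$ and leave the case of $P_{T(X)}$ open.

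Elsewhere, joint errors have been converted into conditional errors under stability assumptions on the posterior [2, 6], in terms of a modulus of continuity of the conditional laws [4], or for joint laws with Sobolev densities [1]. These results do not settle the question. The law of $(Y,T^{-1}(Y,Z))$ lives on a graph and has no density. Moreover, $L_y$ can only be small if the noise is small, and likelihood-based stability constants deteriorate in this regime [10]. Without noise, the posterior may be discontinuous.

We answer the question for the mean Wasserstein distance $\mathcal E$ between the true and the sampled posterior at the observed measurement. Suppose that the forward map has an $\alpha$-Hölder derivative, that the prior density is bounded and $\alpha$-Hölder in $L^1$, and that $\operatorname{Lip}(T^{-1})\le L$. For compactly supported priors and $D=W_1$, our main result, Theorem 1, gives
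$$
\mathcal E\le C\,L^{1+\frac{d\alpha}{1+\alpha}}\bigl(L_y^{1/2}+L_z\bigr)^{\frac{\alpha}{1+\alpha}}.
$$
The theorem also covers unbounded priors, allows Gaussian mixture latents, and needs no bound on $\operatorname{Lip}(T)$. Theorem 3 treats the discrepancy used for training in [7]. Theorem 4 shows that the rates are optimal and that no uniform estimate exists for $\alpha=0$.

The first step of the proof adapts the smoothing argument of Blanchet et al. [4]. The main work is to obtain the required regularity of the posterior without assuming it. Away from critical points, we transport the prior between level sets of the forward map. We then show that the existence of a well-trained INN forces the nearly critical points to have small prior mass.

As an application, Theorem 2 sharpens the instability result [7, Corollary 2]. The error exponent $1/(k+1)$ becomes the optimal $1/2$, the bound is expressed in the training losses, and mixture latents are included. Here we use Gaussian isoperimetry, as was done for unconditional generators in [8, 11, 12].

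**Outline.** Section 2 fixes notation. Section 3 contains the error estimate and the instability result for the Wasserstein loss, and Section 4 treats other losses. The examples in Section 5 prove sharpness, and Section 6 lists what remains open.

## 2 Preliminaries

**Optimal Transport.** We use Kantorovich–Rubinstein duality, maximal couplings and the gluing lemma, see [14]. We write $\mu(\phi)=\int\phi\,d\mu$ and $\|\mu\|_{\rm TV}=\sup_A|\mu(A)|$.

A *kernel* is a Borel map $y\mapsto\kappa_y$ from $\mathbb R^n$ into the separable space $(\mathcal P_1,W_1)$ of probability measures with finite first moment. A *test family* is a Borel function $(y,x)\mapsto\phi_y(x)$ such that every $\phi_y$ is $1$-Lipschitz and $\phi_y(0)=0$. For kernels $\kappa,\kappa'$ and $\eta>0$, some test family satisfies
$$
\kappa_y(\phi_y)-\kappa'_y(\phi_y)\ge W_1(\kappa_y,\kappa'_y)-\eta\qquad\text{for all }y.\tag{1}
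$$
Indeed, fix a sequence that is dense, for locally uniform convergence, among the $1$-Lipschitz functions vanishing at $0$. For each $y$, take its first member satisfying (1).

**Discrepancies.** We consider functions $K(x,x')=\int e^{i\zeta\cdot(x-x')}S(\zeta)\,d\zeta$, where $S\in L^1(\mathbb R^d)$ is even and, for some $b>0$,
$$
S(\zeta)\ge b^{-1}e^{-b|\zeta|}\ \text{ for all }\zeta,\qquad S(\zeta)\le b\,e^{-|\zeta|/b}\ \text{ for }|\zeta|\ge1.\tag{2}
$$
The associated discrepancy is given by $\mathscr D_K^2(\pi,\pi')=\int|\hat\pi-\hat\pi'|^2S\,d\zeta$, where hats denote Fourier transforms.

The choice $K(x,x')=\sum_i r_i^2(|x-x'|^2+r_i^2)^{-1/2}$ of [7] is of this type. Writing it as a mixture of Gaussians gives
$$
S(\zeta)=\sum_i c_i\int_0^\infty t^{-(d+1)/2}\exp\Bigl(-tr_i^2-\frac{|\zeta|^2}{4t}\Bigr)dt,\qquad c_i>0 .
$$
The lower bound in (2) follows by restricting to $t\in[1+|\zeta|,2+|\zeta|]$. The upper bound follows from $tr^2+\frac{|\zeta|^2}{4t}\ge\frac{r|\zeta|}2+\frac12(tr^2+\frac1{4t})$ for $|\zeta|\ge1$.

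**Invertible Neural Networks.** Throughout, $n,k\ge1$ and $X,Y,Z$ are integrable. Let $\mu_y=P_{(X|Y)}(y,\cdot)$ and $\nu_y=P_{(Z|Y)}(y,\cdot)$, both chosen as kernels. The architecture plays no role: $T$ is any homeomorphism with finite losses whose inverse $G=T^{-1}$ is $L$-Lipschitz, where $L\ge1$. The sampled posterior and the *posterior error* are
$$
\tilde\mu_y=G(y,\cdot)_\#\nu_y,\qquad \mathcal E=\mathbb E\,W_1(\mu_Y,\tilde\mu_Y).
$$
By duality, $\mathcal E$ controls the quantity of [7, Theorem 2] simultaneously for all $A$ with $P_Y(A)>0$:
$$
W_1\bigl(P_{(X|Y\in A)},G_\#P_{(Y,Z|Y\in A)}\bigr)\le \mathcal E/P_Y(A).\tag{3}
$$

**Tails and Smoothing.** The tails of the prior enter through
$$
\tau(t)=\inf_{R\ge1}\bigl\{Rt+\mathbb E(|X|-R)_+\bigr\},\qquad t\ge0 .
$$
This function is continuous, concave and nondecreasing, with $\tau(0)=0$ and $\tau(t)\ge t$. In particular, $\tau(Ct)\le C\tau(t)$ for $C\ge1$. Every random variable $W\in[0,1]$ satisfies $\mathbb E(|X|W)\le\tau(\mathbb EW)$. As $t\to0$, we have $\tau(t)=O(t)$ for bounded $X$, $\tau(t)=O(t\sqrt{\log(1/t)})$ for Gaussian tails, and $\tau(t)=O(t^{1-1/p})$ if $\mathbb E|X|^p<\infty$.

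Fix a Schwartz probability density $q$ on $\mathbb R^d$ such that $\hat q$ is supported in the unit ball. Let $\bar U\sim q$ be independent of $(X,Y,Z)$, and let $U$ consist of its first $n$ coordinates. Translation by $a$ changes the density of $U$ by at most $C\min\{1,|a|\}$ in $L^1$. Since $|\phi_y(x)|\le|x|$, every test family satisfies
$$
\bigl|\mathbb E\phi_{Y+hU}(X)-\mathbb E\phi_{Y'+hU}(X)\bigr|\le C\,\tau\bigl(\mathbb E|Y-Y'|/h\bigr)\tag{4}
$$
whenever $h>0$ and $U$ is independent of $(X,Y,Y')$. Finally, put
$$
\omega_X(h)=\inf_\kappa\mathbb E\,W_1(\mu_Y,\kappa_{Y+hU}),\qquad \omega_Z(h)=\inf_\lambda\mathbb E\,W_1(\nu_Y,\lambda_{Y+hU}),
$$
where the infima run over all kernels. If $\nu$ is $M$-Lipschitz with respect to $W_1$, then $\omega_Z(h)\le Mh\,\mathbb E|U|$.

## 3 Analyzing the Posterior Error

In this section, $D=W_1$ and
$$
\varepsilon=L_y^{1/2}+L_z .
$$
Constants $C$ depend only on $d$ and on the parameters $\alpha,M$ introduced below. We begin with a dual form of the smoothing argument of [4], arranged to track $L$.

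**Proposition 1.** *For every $h>0$,*
$$
\mathcal E\le2\omega_X(h)+2L\omega_Z(h)+CLh+\sup_\phi\mathbb E\bigl[\phi_{Y+hU}(X)-\phi_{Y+hU}(G(Y,Z))\bigr],\tag{5}
$$
*where $\phi$ ranges over all test families. The supremum is at most $L\varepsilon+C\tau(\varepsilon/h)$.*

*Proof.* Take kernels $\kappa,\lambda$, and set $V=Y+hU$ and $\tilde\kappa_v=G(v,\cdot)_\#\lambda_v$. Let
$$
a_1=W_1(\mu_Y,\kappa_V),\qquad a_2=W_1(\tilde\mu_Y,\tilde\kappa_V)\le L\bigl(h|U|+W_1(\nu_Y,\lambda_V)\bigr).
$$
Choose $\phi$ by (1) for $\kappa,\tilde\kappa$. Then
$$
\begin{aligned}
W_1(\mu_Y,\tilde\mu_Y)&\le a_1+a_2+\eta+\kappa_V(\phi_V)-\tilde\kappa_V(\phi_V)\\
&\le2a_1+2a_2+\eta+\mu_Y(\phi_V)-\tilde\mu_Y(\phi_V).
\end{aligned}
$$
Taking expectations and optimizing over $\kappa,\lambda,\eta$ proves (5).

By gluing, there is a copy $(Y',Z')$ of $(Y,Z)$, defined jointly with $(X,Y)$, such that $\mathbb E|T(X)-(Y',Z')|=L_z$. With $\tilde X=G(Y',Z')$, we get
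$$
\mathbb E|X-\tilde X|\le LL_z,\qquad\mathbb E|Y-Y'|\le\varepsilon .\tag{6}
$$
Take $U$ independent of this coupling. By (4) and (6),
$$
\mathbb E\phi_{Y+hU}(X)\le\mathbb E\phi_{Y'+hU}(X)+C\tau(\varepsilon/h)\le\mathbb E\phi_{Y'+hU}(\tilde X)+L\varepsilon+C\tau(\varepsilon/h).\qquad\square
$$

This already gives consistency for every inverse problem, even if the Lipschitz constants diverge.

**Corollary 1.** *Fix the law of $(X,Y)$ and $M,\eta>0$. There is $c>0$ such that $\mathcal E\le\eta$ whenever $\nu$ is $M$-Lipschitz and $L\varepsilon\le c$.*

*Proof.* Proposition 1 with $h=\sqrt c/L$ and $c\le1$ gives $\mathcal E\le2\sup_{h\le\sqrt c}\omega_X(h)+C\tau(\sqrt c)$. It remains to show that $\omega_X(h)\to0$ as $h\to0$.

Let $\eta'>0$. By separability and $\mathbb EW_1(\mu_Y,\delta_0)=\mathbb E|X|<\infty$, some kernel $\kappa$ with finitely many values satisfies $\mathbb EW_1(\mu_Y,\kappa_Y)<\eta'$. Choose compact subsets of its level sets whose union has $P_Y$-measure close enough to one. Redefine $\kappa$ on disjoint neighborhoods of these sets by the corresponding constant values. The new kernel shows $\limsup_{h\to0}\omega_X(h)\le2\eta'$. $\square$

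For rates, we impose conditions on the forward model, the prior and the latent only.

**Assumption (A).** Let $\alpha\in(0,1]$ and $M\ge1$.

1. $Y=f(X)+\xi$, where $\xi$ is centered and independent of $X$, and $f\in C^1(\mathbb R^d;\mathbb R^n)$ satisfies $\|Df(x)-Df(x')\|\le M|x-x'|^\alpha$.
2. $X$ has a density $\rho\le M$ with $\|\rho(\cdot+a)-\rho\|_{L^1}\le M|a|^\alpha$ for all $a\in\mathbb R^d$.
3. $\nu$ is $M$-Lipschitz, and $\mathbb E|X|+\mathbb E|(Y,Z)|^{2d}\le M$.

The case $\xi=0$ is allowed. The second condition holds with $\alpha=1$ for bounded densities of bounded variation. The third admits the Gaussian mixtures of [7] with Lipschitz weights. The posterior can still be discontinuous, for example when $Y=X_1$ and $X$ is uniform on an L-shaped region.

We measure the mass of the nearly critical points by
$$
p(\sigma)=P\bigl(s_f(X)<\sigma\bigr),\qquad s_f(x)=\min_{|e|=1}|Df(x)^{\mathsf T}e| .
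$$

**Moving Between Level Sets.** Away from critical points, the value of $f$ can be shifted while the prior is almost preserved.

**Lemma 1.** *Assume (A), and let $\sigma\in(0,1]$ and $v\in\mathbb R^n$. There is a coupling $(X,X')$ of $P_X$ with itself such that*
$$
f(X')=f(X)+v\qquad\text{and}\qquad|X'-X|\le2|v|/\sigma
$$
*outside an event of probability at most $p(\sigma)+C|v|^\alpha\sigma^{-1-\alpha}$.*

*Proof.* Put $r=2|v|/\sigma$ and $\theta=Mr^\alpha/\sigma$. We must bound the exceptional probability by $p(\sigma)+C\theta$. We may therefore assume that $v\ne0$ and that $\theta$ is below a small constant depending on $d$.

Define $\ell$ by $M(\sqrt d\,\ell)^\alpha=\sigma/2$. Then $(r/\ell)^\alpha=2d^{\alpha/2}\theta\le1$, so $r/\ell\le C\theta$. Tile $\mathbb R^d$ by cubes of side $\ell$. By averaging over translations, we can place the grid so that the points within distance $r$ of a face have $P_X$-measure at most $2dr/\ell$. Let $E$ be the set of the remaining points at which $s_f\ge\sigma$. Then $P_X(E^c)\le p(\sigma)+C\theta$.

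*Construction of the map.* In each open cube $Q$ meeting $E$, fix $x_Q\in Q\cap E$. Let $B$ be the pseudoinverse of $Df(x_Q)$, so that $Df(x_Q)B=I_n$ and $\|B\|\le1/\sigma$. On $Q$, define
$$
F(x)=x+B\bigl(f(x)-Df(x_Q)x\bigr).
$$
Then $Df(x_Q)F=f$ and $\|DF-I\|\le1/2$. Hence $F$ is a $C^1$ diffeomorphism of $Q$ onto its image.

If $\bar B_r(x)\subset Q$, then $w\mapsto w-F(w)+F(x)+Bv$ is a contraction of $\bar B_r(x)$ into itself, because $|Bv|\le r/2$. Thus
$$
\Psi(x)=F^{-1}\bigl(F(x)+Bv\bigr)\in Q
$$
is defined and $C^1$ on the open set of such $x$. It satisfies $|\Psi(x)-x|\le r$ and $f(\Psi(x))=f(x)+v$. Doing this in every cube yields an injective map $\Psi$ on $E$. Since $D\Psi(x)=DF(\Psi(x))^{-1}DF(x)$, we have $\|D\Psi-I\|\le2\theta$. So $J=\det D\Psi$ satisfies $|J-1|\le C\theta\le1/2$.

*Comparison of the densities.* Let $m(x)$ be the average of $|\rho(x+a)-\rho(x)|$ over $|a|\le2r$. Then $\int m\,dx\le M(2r)^\alpha\le2\theta$. We average the inequality
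$$
|\rho(x)-\rho(\Psi(x))|\le|\rho(x)-\rho(w)|+|\rho(w)-\rho(\Psi(x))|
$$
over $w\in B_r(x)\subset B_{2r}(x)\cap B_{2r}(\Psi(x))$ and obtain $|\rho-\rho\circ\Psi|\le2^d(m+m\circ\Psi)$ on $E$. A change of variables gives
$$
\int_E|\rho-J\,\rho\circ\Psi|\,dx\le\int_E\rho\,|1-J|\,dx+2^d\int_EJ\,(m+m\circ\Psi)\,dx\le C\theta .
$$

Let $\pi$ be the measure with density $1_E\min\{\rho,J\,\rho\circ\Psi\}$. Its mass is at least $1-p(\sigma)-C\theta$, and both $\pi\le P_X$ and $\Psi_\#\pi\le P_X$. We complete $(\mathrm{id},\Psi)_\#\pi$ to the required coupling by coupling the two remainders arbitrarily. $\square$

Because both copies can share the same noise, the resulting bound does not depend on the law of $\xi$.

**Proposition 2.** *Under (A), all $h,\sigma\in(0,1]$ satisfy $\omega_X(h)\le C\,\tau\bigl(p(\sigma)+h^\alpha\sigma^{-1-\alpha}\bigr)$.*

*Proof.* For $R\ge1$, let $\Pi$ be the projection onto $\bar B_R(0)$ and $\kappa_y=\Pi_\#\mu_y$. Then $\mathbb EW_1(\mu_Y,\kappa_Y)\le\mathbb E(|X|-R)_+$.

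Fix $v$ and choose $\phi$ by (1) for the kernels $y\mapsto\kappa_{y-v}$ and $y\mapsto\kappa_y$. Subtract constants so that $\kappa_y(\phi_y)=0$ for all $y$. Then $|\phi_y\circ\Pi|\le2R$. Take the coupling of Lemma 1 independent of $\xi$, and set $Y'=f(X')+\xi$. Since $(X',Y')$ has the law of $(X,Y)$,
$$
\mathbb E\phi_{Y'}(\Pi X')=0,\qquad\mathbb E\phi_{Y+v}(\Pi X)\ge\mathbb EW_1(\kappa_Y,\kappa_{Y+v})-\eta .
$$
Outside the exceptional event we have $Y'=Y+v$. Subtracting and letting $\eta\to0$ yields
$$
\mathbb EW_1(\kappa_Y,\kappa_{Y+v})\le2|v|/\sigma+4R\bigl(p(\sigma)+C|v|^\alpha\sigma^{-1-\alpha}\bigr).
$$
We average over $v=hU$, use $h/\sigma\le h^\alpha\sigma^{-1-\alpha}$ and the triangle inequality, and optimize over $R$. $\square$

**Small Losses Exclude Critical Points.** Near a point where $s_f<1/(2L)$, the function $f(G(y,z))$ moves too slowly in some direction to follow $y$. It can therefore be close to $y$ only on a thin set.

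**Proposition 3.** *Assume (A) and put $\Gamma=L^{d+1+1/\alpha}$. For every $R\ge1$,*
$$
p\Bigl(\frac1{2L}\Bigr)\le C\bigl(\Gamma R^dL_y^{1/2}\bigr)^{2/3}+P\bigl(|T(X)|>R\bigr).
$$

*Proof.* For $t>0$, let
$$
N=\bigl\{x:\ s_f(x)<\tfrac1{2L},\ |T(x)|\le R,\ |T_y(x)-f(x)|\le t\bigr\}.
$$
Define $\ell\le1$ by $M(L\ell)^\alpha=1/(4L)$. Cover $T(N)$ by at most $(3R/\ell)^d$ balls of radius $\ell$ with centers in $T(N)$.

Let $B$ be one of these balls, with center $T(x_0)$. Choose a unit vector $e$ with $|Df(x_0)^{\mathsf T}e|<1/(2L)$. The function $e\cdot f$ is $3/(4L)$-Lipschitz on $\bar B_{L\ell}(x_0)\supset G(B)$, so $e\cdot f\circ G$ is $3/4$-Lipschitz on $B$. Consequently,
$$
u(y,z)=e\cdot\bigl(y-f(G(y,z))\bigr)
$$
increases at rate at least $1/4$ in the direction $(e,0)$ inside $B$. Since $|u|\le t$ on $T(N)$, every line in this direction meets $T(N)\cap B$ in length at most $8t$. By Fubini's theorem, $T(N)\cap B$ has volume at most $Ct\ell^{d-1}$.

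Summing over the balls and using $N=G(T(N))$, we obtain
$$
P_X(N)\le ML^d\operatorname{vol}(T(N))\le CL^dR^dt/\ell\le C\,\Gamma R^dt .
$$
As $\xi$ is centered and independent of $X$, Jensen's inequality gives $\mathbb E|T_y(X)-f(X)|^2\le L_y$. Hence
$$
p\bigl(\tfrac1{2L}\bigr)\le C\,\Gamma R^dt+L_y/t^2+P(|T(X)|>R),
$$
and the claim follows by taking the infimum over $t$. $\square$

We can now prove the main result.

**Theorem 1.** *Assume (A) and $L\varepsilon\le1$. Then*
$$
\mathcal E\le C\,\tau\Bigl(L\,(L^d\varepsilon)^{\frac\alpha{1+\alpha}}\Bigr).\tag{7}
$$
*Moreover, for every $\sigma\in(0,1]$,*
$$
\mathcal E\le C\,\tau\Bigl(\sqrt{L\varepsilon}+\sigma^{-1}\varepsilon^{\frac\alpha{1+\alpha}}+p(\sigma)\Bigr).\tag{8}
$$
*The constant depends only on $d,\alpha,M$. If $|X|\le M$, then $\tau$ can be omitted.*

*Proof.* The preceding estimates remain true when $\varepsilon$ is increased, so by continuity we may assume $\varepsilon>0$. Propositions 1 and 2 give, for $h\le1$,
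$$
\mathcal E\le C\,\tau\bigl(p(\sigma)+h^\alpha\sigma^{-1-\alpha}+Lh+L\varepsilon+\varepsilon/h\bigr).
$$
The choice $h=\min\{\sqrt{\varepsilon/L},\,\sigma\varepsilon^{1/(1+\alpha)}\}$ proves (8).

For (7), we apply (8) with $\sigma=1/(2L)$. It suffices to show
$$
p\bigl(\tfrac1{2L}\bigr)\le C(\Gamma\varepsilon)^{\frac\alpha{1+\alpha}}=CL(L^d\varepsilon)^{\frac\alpha{1+\alpha}} .
$$
This is trivial if $\Gamma\varepsilon>1$. Otherwise, the coupling used for (6) and Markov's inequality give, for $R\ge1$,
$$
P(|T(X)|>R)\le P\bigl(|(Y,Z)|>R/2\bigr)+2L_z\le CR^{-2d}+2\varepsilon .
$$
With $R^d=(\Gamma\varepsilon)^{-1/4}$, Proposition 3 yields $p(\frac1{2L})\le C(\Gamma\varepsilon)^{1/2}$. This is enough, since $\alpha/(1+\alpha)\le1/2$. $\square$

**Remark 1.** Estimate (7) needs no information about critical points. When such information is available, (8) has a much better dependence on $L$. For example, if $\alpha=1$, $|X|\le M$ and $s_f(X)\ge1/M$, then $\mathcal E\le C\sqrt{L\varepsilon}$. By Theorem 4(iv), this is sharp jointly in $L$ and $\varepsilon$.

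**Remark 2.** The quantity $W_1(P_{(Y,T_z(X))},P_{(Y,Z)})$ differs from $L_z$ by at most $L_y^{1/2}$, so Theorem 1 also covers this variant of the loss. In contrast, the total variation distance of these two laws equals $\mathbb E\|P_{(T_z(X)|Y)}(Y,\cdot)-\nu_Y\|_{\rm TV}$. Thus [7, Theorem 2] already assumes that conditional laws are close, which explains its faster rate $L_y^{1/2}$. By Theorem 4(i), that rate fails for the training losses.

**Instability with Too Few Mixture Components.** We now take $\nu_y=\sum_{i=1}^rw_i(y)\,\mathcal N(c_i,s^2I_k)$ and suppose that $\nu$ is $M$-Lipschitz. Assumption (A) is not needed. Let $A\subset\mathbb R^n$ be open, and let $Q_0,\dots,Q_r\subset\mathbb R^d$ be Borel sets with mutual distances at least $\Delta>0$. Put
$$
\beta=\mathbb E\bigl[1_A(Y)\min_j\mu_Y(Q_j)\bigr],\qquad\delta=P\bigl(Y\in A,\ X\notin Q_0\cup\dots\cup Q_r\bigr).
$$

**Theorem 2.** *Let $\beta>0$ and $\eta\in(0,1)$. There is $c>0$, independent of $T$, such that $L\varepsilon\le c$ implies*
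$$
L^2L_z+\frac\Delta2L\delta\ \ge\ (1-\eta)\,\frac{\beta\Delta^2}{2\sqrt{2\pi}\,s}.\tag{9}
$$
*Consequently, there is $c'>0$ such that every $T$ with $L_z\le1$ satisfies $L\,(\delta+\sqrt{L_y+L_z})\ge c'$.*

*Proof.* Fix $y$, and let $F_{ij}$ be the distribution function of $z\mapsto\operatorname{dist}(G(y,z),Q_j)$ under $\mathcal N(c_i,s^2I_k)$.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality [5] states that the $t$-neighborhood of a set of standard Gaussian measure $u$ has measure at least $\Phi(\Phi^{-1}(u)+t)$. Hence $F_{ij}(t+t')\ge\Phi\bigl(\Phi^{-1}(F_{ij}(t))+t'/(sL)\bigr)$ for $t'>0$. By concavity, $\Phi'(\Phi^{-1}(u))\ge\sqrt{2/\pi}\min\{u,1-u\}$, so
$$
F_{ij}'\ge\frac{\sqrt{2/\pi}}{sL}\min\{F_{ij},1-F_{ij}\}\quad\text{a.e.}\tag{10}
$$

Fix $t<\Delta/2$, so that $\sum_jF_{ij}(t)\le1$. For each $i$, select an index $j(i)$ maximizing $F_{ij}(t)$. One of the $r+1$ indices, say $j^*$, is never selected. The terms $j=j^*$ and $j=j(i)$ show that $\sum_j\min\{F_{ij}(t),1-F_{ij}(t)\}\ge2F_{ij^*}(t)$. With $\tilde F_j=\sum_iw_i(y)F_{ij}$, we get
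$$
\sum_{i,j}w_i(y)\min\{F_{ij}(t),1-F_{ij}(t)\}\ge2\min_j\tilde F_j(t).\tag{11}
$$

The distribution function of $\operatorname{dist}(\cdot,Q_j)$ under $\mu_y$ is at least $\mu_y(Q_j)$ on $[0,\infty)$. Its $L^1$ distance from $\tilde F_j$ is at most $W_1(\mu_y,\tilde\mu_y)$. Let $\psi=\min\{\operatorname{dist}(\cdot,\bigcup_jQ_j),\Delta/2\}$. Then (10) and (11) give
$$
\begin{aligned}
\tilde\mu_y(\psi)&\ge\sum_{i,j}w_i(y)\int_0^{\Delta/2}tF_{ij}'(t)\,dt\\
&\ge\frac{\sqrt{2/\pi}}{sL}\Bigl(\frac{\Delta^2}4\min_j\mu_y(Q_j)-(r+1)\Delta\,W_1(\mu_y,\tilde\mu_y)\Bigr).
\end{aligned}
$$

Since $A$ is open, there is a Lipschitz function $0\le\gamma\le1_A$ with $\mathbb E[\gamma(Y)\min_j\mu_Y(Q_j)]\ge(1-\eta/2)\beta$. By (6),
$$
\mathbb E[\gamma(Y)\tilde\mu_Y(\psi)]=\mathbb E[\gamma(Y')\psi(\tilde X)]\le\frac\Delta2\delta+LL_z+\frac\Delta2\operatorname{Lip}(\gamma)\,\varepsilon .
$$
Combining the last two displays, we find
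$$
L^2L_z+\frac\Delta2L\delta\ge\frac{\sqrt{2/\pi}}s\Bigl(\bigl(1-\tfrac\eta2\bigr)\frac{\beta\Delta^2}4-(r+1)\Delta\,\mathcal E\Bigr)-\frac\Delta2\operatorname{Lip}(\gamma)\,L\varepsilon .
$$
For small $c$, Corollary 1 now yields (9). For the last claim, either (9) holds or $c<L\varepsilon\le2L\sqrt{L_y+L_z}$. $\square$

For $r=s=1$ and $c_1=0$, this is the standard normal case of [7, Corollary 2]. The denominator there contains $\operatorname{diam}(A)$, so that bound stays finite for a fixed set $A$ of positive diameter. Theorem 2 has no such term and does not require $T_y(Q_0\cup Q_1)\subset A$.

## 4 Training with Discrepancies

Inequality (5) and Propositions 2 and 3 do not depend on the choice of $D$. To treat other losses, we compare smoothed measures by Plancherel's theorem, a device also used in [13]. In this section, constants may additionally depend on $L$ and $b$.

**Theorem 3.** *Assume (A). There are $c,C>0$, depending only on $d,\alpha,M,L,b$, such that the following holds whenever $L_y+L_z\le c$.*

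*(i) If $D=\mathscr D_K$ with $K$ as in (2), then*
$$
\mathcal E\le C\,\tau\Bigl(L_y^{\frac{\alpha}{2+2\alpha}}+\bigl(\log(1/L_z)\bigr)^{-\alpha}\Bigr).
$$

*(ii) If $D$ is the total variation distance, then*
$$
\mathcal E\le C\,\tau\Bigl(L_y^{\frac\alpha{2+2\alpha}}+L_z^{1-\frac1{2d}}\Bigr).
$$

*Proof.* Let $h\in(0,1]$ satisfy $L_y\le h^{2+2\alpha}$. Let $\vartheta$ be the total variation distance between the laws of $T(X)+h\bar U$ and $(Y,Z)+h\bar U$. We first show that $\vartheta\le1/2$ implies
$$
\mathcal E\le C\,\tau\bigl(h^\alpha+\vartheta^{1-1/(2d)}\bigr).\tag{12}
$$

Couple $(X,Y,\bar U)$ with a copy $(Y',Z',\bar U')$ of $(Y,Z,\bar U)$ so that
$$
T(X)+h\bar U=(Y',Z')+h\bar U'
$$
outside an event $N$ of probability $\vartheta$. On $N^c$ we have $|T(X)|\le|(Y',Z')|+|\bar U|+|\bar U'|$. This has two consequences.

First, $P(|T(X)|>R)\le\vartheta+CR^{-2d}$. Since $L_y^{1/2}\le h^{2\alpha}$, Proposition 3 with $R^d=h^{-\alpha/2}$ gives $p(\frac1{2L})\le Ch^\alpha+\vartheta$. By Proposition 2, $\omega_X(h)\le C\tau(h^\alpha+\vartheta)$.

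Second, integrating $|G(0)|\le|X|+L|T(X)|$ over $N^c$ shows $|G(0)|\le C$. Hence $\tilde X=G(Y',Z')$ satisfies $\mathbb E|\tilde X|^{2d}\le C$.

For any test family, (4) and Hölder's inequality now give
$$
\begin{aligned}
\mathbb E\bigl[\phi_{Y+hU}(X)-\phi_{Y'+hU'}(\tilde X)\bigr]
&\le C\tau(h^\alpha)+\mathbb E\bigl[\phi_{T_y(X)+hU}(X)-\phi_{Y'+hU'}(\tilde X)\bigr]\\
&\le C\tau(h^\alpha)+Lh\,\mathbb E|\bar U-\bar U'|+\mathbb E\bigl[(|X|+|\tilde X|)1_N\bigr]\\
&\le C\tau\bigl(h^\alpha+\vartheta^{1-1/(2d)}\bigr).
\end{aligned}
$$
Together with (5), this proves (12). In case (ii) we have $\vartheta\le L_z$ for every $h$, and we let $h\downarrow L_y^{1/(2+2\alpha)}$. This also settles (i) when $L_z=0$.

For (i) with $L_z>0$, take $h=L_y^{1/(2+2\alpha)}+b/\log(1/L_z)$, which is at most one for small $c$. Let $g$ be the density of $(Y,Z)+h\bar U$ minus that of $T(X)+h\bar U$. Its Fourier transform vanishes for $|\zeta|>1/h$. So (2) and Plancherel's theorem give $\|g\|_{L^2}^2\le be^{b/h}L_z^2\le bL_z$. Splitting the integral at radius $R$, with $R^d=L_z^{-1/5}$, we obtain
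$$
\vartheta=\int g_+\,dx\le CR^{d/2}\|g\|_{L^2}+P\bigl(|(Y,Z)+h\bar U|>R\bigr)\le CL_z^{2/5}.
$$
For small $c$, this is at most $1/2$, and (i) follows from (12). $\square$

## 5 Examples

**Oscillating Problems.** Rapid variation in the conditioning variable is a familiar source of gaps between joint and conditional distances, compare [1, 4]. We realize it by homeomorphisms in such a way that one of the losses vanishes exactly.

**Theorem 4.** *Let $\alpha\in(0,1]$, and let $Z$ be uniform on $[-1,1]^k$ and independent of $Y$. There are $c,M>0$ such that the following statements hold, with $\xi=0$ and priors supported in $[-1,1]^d$.*

*(i) Along a sequence of problems satisfying (A), the map $T=\mathrm{id}$ has $L_x=L_z=0$, $0<L_y\to0$ and $\mathcal E\ge cL_y^{\alpha/(2+2\alpha)}$.*

*(ii) Along a sequence of problems satisfying (A), the map $T=\mathrm{id}$ has $L_y=0$ and $0<L_x=L_z\to0$. Moreover, $\mathcal E\ge cL_z^{\alpha/(1+\alpha)}$ for $D=W_1$, and $\mathcal E\ge c(\log(1/L_z))^{-\alpha}$ for $D=\mathscr D_K$.*

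*(iii) Along a sequence of problems with uniform prior, $f\in C^1$ and $\operatorname{Lip}(f)\le2$, the map $T=\mathrm{id}$ has $L_x=L_z=0$, $L_y\to0$ and $\mathcal E\ge c$.*

*(iv) Let $X$ be uniform, $Y=(X_1,\dots,X_n)$ and $D=W_1$. For all $L\ge2$ and $0<t\le1/L$, there is $T$ with $\operatorname{Lip}(T^{-1})\le L$, $\varepsilon\le t$ and $\mathcal E\ge c\sqrt{Lt}$. One can require either $L_y=0$ or $L_x=L_z=0$.*

*Proof.* We give the construction for $n=k=1$. In general, we append independent uniform coordinates on which all maps act as the identity. This changes only the constants below.

*An oscillating profile.* For $m\in\mathbb N$, let $\chi$ be the convolution of $1_{[-1/2,1/2]}$ with $m$ copies of the uniform density on $[-\frac1{4m},\frac1{4m}]$. This function is even, takes values in $[0,1]$, equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac34,\frac34]$. It is $2m$-Lipschitz, has total variation at most $2$, and satisfies $|\hat\chi(\zeta)|\le(4m/|\zeta|)^m$. Set
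$$
g(y)=\chi(y)\sin(16my),\qquad H(y)=\int_{-\infty}^yg(t)\,dt .
$$
Since $g$ is odd, $H$ vanishes outside $[-\frac34,\frac34]$. Using integration by parts for $H$, we have
$$
|g|\le1,\quad\operatorname{Lip}(g)\le18m,\quad|H|\le\frac1m,\quad\frac12\int|g|\ge\frac1{10},\quad|\hat g(\zeta)|\le2^{-m}\ \text{ for }|\zeta|\le8m .
$$

*Two shears.* Fix a nonzero $B\in C_c^\infty((-1,1))$ with $B\ge0$ and $|B|,|B'|,|B''|\le1$. For $0<a\le a_0=1/400$, let $\pi_a$ have density $\frac14(1+ag(y)B'(z))$ on $[-1,1]^2$, and let $\pi_0$ be the uniform law. Both have a uniform first marginal. Define
$$
\Theta(y,z)=\bigl(y+aH(y)B'(z),\,z\bigr),\qquad\Xi(y,z)=\bigl(y,\,z+ag(y)B(z)\bigr).
$$
Each map changes one coordinate, with derivative $1+agB'>0$ in that coordinate, and is the identity outside the square. So both are homeomorphisms that push $\pi_a$ to $\pi_0$. Moreover,
$$
|\Theta-\mathrm{id}|\le a/m,\qquad\operatorname{Lip}(\Theta^{-1})\le(1-2a)^{-1},\qquad\operatorname{Lip}(\Xi)\le1+19am .
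$$
In particular, $W_1(\pi_a,\pi_0)\le a/m$. By (2), for some $c_0>0$,
$$
\mathscr D_K^2(\pi_a,\pi_0)\le4^{-m}\|S\|_{L^1}+4\int_{|\zeta|>8m}S\,d\zeta\le Ce^{-c_0m}.
$$

Under $\pi_a$, the conditional mean of $z$ given $y$ is $-\frac a2g(y)\int B$, while it is zero under $\pi_0$. Therefore
$$
(Y,X_2)\sim\pi_a\ \text{ and }\ T=\mathrm{id}\qquad\Longrightarrow\qquad\mathcal E\ge ca .\tag{13}
$$

*Proof of (i) and (iii).* Let $X\sim\pi_0$, and let $f$ be the first component of $\Theta^{-1}$. Then $(Y,X_2)=\Theta^{-1}(X)\sim\pi_a$, so $Y$ is uniform. For $T=\mathrm{id}$, we get $L_x=L_z=0$ and $0<L_y\le(a/m)^2$. With $a=a_0$, (13) proves (iii).

With $a=a_0m^{-\alpha}$, the function $ag$ is $\alpha$-Hölder uniformly in $m$. The same then holds for $D\Theta$ and for $D(\Theta^{-1})=(D\Theta)^{-1}\circ\Theta^{-1}$. So (A) holds with a fixed $M$, and (13) proves (i).

*Proof of (ii).* Let $a=a_0m^{-\alpha}$, $X\sim\pi_a$ and $f(x)=x_1$. The density of $X$ is the uniform density plus a uniformly $\alpha$-Hölder function supported in the square, so (A) holds. For $T=\mathrm{id}$, we have $L_y=0$ and $L_x=L_z=D(\pi_a,\pi_0)$. The two distance bounds above and (13) give the claim for large $m$.

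*Proof of (iv).* Take $m=\lceil\sqrt{L/t}\,\rceil$ and $a=a_0\sqrt{Lt}$, so that $a/m\le t$ and $am\le2a_0L$. The map $T=\Xi^{-1}$ has $L_y=0$ and $L_z\le a/m$. The map $T=\Theta\circ\Xi^{-1}$ has $L_x=L_z=0$ and $L_y^{1/2}\le a/m$. In both cases,
$$
\operatorname{Lip}(T^{-1})\le\frac{1+38a_0L}{1-2a_0}\le L .
$$
The second component of $T^{-1}(y,z)$ is $z+ag(y')B(z)$ for some $y'$ with $|y'-y|\le a/m$, so $|g(y')-g(y)|\le18a$. The true conditional mean of $X_2$ is zero. Comparing means gives $\mathcal E\ge\frac a2(\frac1{10}-18a)\int B\ge ca$. $\square$

Part (iv) shows that smallness of $L\varepsilon$ is the correct condition in Corollary 1. Comparing means on $A=\{g>0\}$, which satisfies $P_Y(A)\ge1/8$, shows that (i)–(iii) also hold for the left-hand side of (3).

**Two Separated Modes.** Finally, we show that the exponent and the constant in (9) cannot be improved.

**Example 1.** Let $(Y,Z)$ be standard normal in $\mathbb R^d$. Obtain $X$ from $(Y,Z)$ by replacing $Z_1$ with $Z_1+\frac\Delta2\operatorname{sign}(Z_1)$. Take $A=\mathbb R^n$ and the half-spaces $Q_{0},Q_1=\{\pm x_{n+1}\ge\Delta/2\}$. Then $r=s=1$, $\beta=1/2$ and $\delta=0$.

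For $t>0$, let $G$ replace $z_1$ by $z_1+\frac\Delta2\max\{-1,\min\{1,z_1/t\}\}$ and fix the other coordinates. Then $L_y=0$, and we can take $L=1+\Delta/(2t)$. Since $|T(X)-(Y,Z)|\le(t-|Z_1|)_+$, we have $L_z\le t^2/\sqrt{2\pi}$. As $t\to0$, it follows that $L\varepsilon\to0$ and
$$
L^2L_z\le\frac{(t+\Delta/2)^2}{\sqrt{2\pi}}\ \longrightarrow\ \frac{\beta\Delta^2}{2\sqrt{2\pi}} .
$$
Thus (9) is asymptotically attained in every dimension.

## 6 Conclusions

The training losses of an INN with Lipschitz inverse control its posterior error under assumptions on the forward model, the prior and the latent alone. This answers the question raised in [7]. For compactly supported priors, the rates for the Wasserstein loss and for the inverse multiquadric discrepancy are optimal, and adding $L_x$ does not improve them.

We do not claim optimality for the power of $L$ in (7), for the factor introduced by $\tau$ when the prior is unbounded, or for the exponent of $L_z$ in Theorem 3(ii). All results concern population losses. Determining the optimal rates in terms of the sample size remains open.

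## References

[1] B. Acciaio, S. Hou, and G. Pammer. Estimating causal distances with non-causal ones. arXiv:2506.22421, 2025.

[2] F. Altekrüger, P. Hagemann, and G. Steidl. Conditional generative models are provably robust: Pointwise guarantees for Bayesian inverse problems. arXiv:2303.15845, 2023.

[3] L. Ardizzone et al. Analyzing inverse problems with invertible neural networks. In *ICLR*, 2019.

[4] J. Blanchet, M. Larsson, J. Park, and J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492, 2024.

[5] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30:207–216, 1975.

[6] P. Hagemann, J. Hertrich, F. Altekrüger, R. Beinert, J. Chemseddine, and G. Steidl. Posterior sampling based on gradient flows of the MMD with negative distance kernel. arXiv:2310.03054, 2023.

[7] P. Hagemann and S. Neumayer. Stabilizing invertible neural networks using mixture models. arXiv:2009.02994, 2020.

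[8] A. Salmona, V. de Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *NeurIPS*, 2022.

[9] S. Shekhar, M. J. Khojasteh, A. Acharya, T. Tohme, and K. Youcef-Toumi. VINA: Variational invertible neural architectures. arXiv:2602.20480, 2026.

[10] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 36(5), 2020.

[11] E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

[12] U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: A no GAN's land. In *ICML*, 2020.

[13] T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. arXiv:2112.00423, 2021.

[14] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
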